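\documentclass{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\begin{document}

\title{A short proof that dismantling a network into small components is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To dismantle a network of $N$ vertices is to delete vertices until no connected
component has more than $C(N)$ of them. Braunstein, Dall'Asta, Semerjian and
Zdeborov\'a proved that deciding whether a given number of deletions suffices is
NP-complete, provided that $C$ is polynomially computable, non-decreasing, and
eventually lies between $1$ and $N^a$ for some $a<1$. We give a proof of a few
lines, which does not need $C$ to be monotone. It rests on one identity: if each
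vertex of a graph with independence number $\alpha$ is replaced by a clique of
size $m$, then for every bound $1\le c\le m$ an optimal dismantling leaves
exactly $c\,\alpha$ vertices. The construction therefore does not have to be
tuned to the function $C$.
\end{abstract}

\maketitle

\section{Introduction}

We represent a network by a finite simple graph $G=(V,E)$. One way to measure its
robustness, or the cost of stopping an epidemic on it, is to ask how many
vertices must be deleted before only small pieces are left. For an integer $c$, a
set $S\subseteq V$ is called {\it $c$-dismantling} if each connected component of
$G\setminus S$ has at most $c$ vertices~\cite{JT08,BDSZ16}. We write $D(G,c)$ for
the smallest size of such a set. Its computation is also studied under the names
{\it component order connectivity}~\cite{DDH16} and {\it $k$-separator
problem}~\cite{BMN15}.

How hard is this computation? For $c=1$ it is the vertex cover
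problem~\cite{Karp72}, and for any fixed $c\ge1$ its NP-hardness follows from the
theorem of Lewis and Yannakakis on hereditary properties~\cite{LY80}. In network
applications, however, the tolerated size is a prescribed function $C(N)$ of the
number $N$ of vertices. This creates a circularity in a reduction: the gadgets
are built for a given bound, but adding them changes $N$, and hence the bound.

Braunstein, Dall'Asta, Semerjian and Zdeborov\'a overcame this difficulty in
Theorem~1 of~\cite{BDSZ16}. They proved NP-completeness for every positive,
non-decreasing, polynomially computable $C$ such that $C(N)<N^a$ for large $N$,
with $a<1$. Theirs is the only earlier proof of this statement that we know of.
It starts from a vertex cover instance on $n$ vertices and attaches $m-1$ leaves
to each vertex. One of the resulting stars must fit in a component while two must
not, so $m$ has to satisfy
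\begin{equation}
m\le C(nm)<2m \ .
\label{eq:window}
\end{equation}
After setting aside the case $C\equiv1$, they define $m$ through a minimization,
show that it is polynomially bounded, and derive~\eqref{eq:window} from its
minimality and the monotonicity of $C$. An exchange argument then deals with the
dismantling sets that contain leaves.

\section{Our main contribution}

We replace the stars by cliques, and count the vertices that survive instead of
those that are deleted. A clique that is too large does no harm, because its
surviving vertices all lie in one component. Condition~\eqref{eq:window} thus
gives way to
\begin{equation}
C(nm)\le m \ ,
\label{eq:onesided}
\end{equation}
which holds for every large enough $m$. The proof has two steps:
\begin{itemize}
\item[(1)] {\bf An exact formula.} The dismantling number of the new graph is
  computed for all bounds $c\le m$ at once (Section~\ref{sec:relation}).
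\item[(2)] {\bf An explicit size.} We take for $m$ a constant times a fixed power
  of $n$ (Section~\ref{sec:proof}).
\end{itemize}
The minimization and its analysis, the special case and the exchange argument all
disappear, and so does the monotonicity hypothesis. The only result we use
without proof is the NP-completeness of \textsc{Independent Set}. This is
\textsc{Vertex Cover}, the starting point of~\cite{BDSZ16}, stated for the
complementary set of vertices.

Replacing vertices by cliques is a classical operation, known to preserve the
independence number~\cite{GS75}. The closest use of it that we know is by Mishra
and Rajakrishnan~\cite{MR17}. They double the vertices repeatedly to prove that
the optimal number of surviving vertices is hard to approximate, and they also
consider non-constant bounds, tied to the size of the cliques. Iterating the
argument of their Lemma~3.2 gives our formula when $c=m$ is a power of two, and
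the idea of selecting one vertex per component appears in their Section~6. A
coloring analog of the case $c=m$ is proved in~\cite{GKZ24}. What we add is the
observation that $m$ can be chosen without knowing $c$, as long as $m\ge c$, and
that this removes the circularity.

Appendix~\ref{sec:general}, on which the proof does not depend, combines it with
a known gadget to treat all polynomially computable bounds with
$1\le C(N)\le N-N^{\epsilon}$ for large $N$, where $\epsilon>0$ is fixed.

\section{The relation between dismantling and independent sets}
\label{sec:relation}

A set of vertices is {\it independent} if no two of them are adjacent, and
$\alpha(G)$ denotes the largest size of such a set. For an integer $m\ge1$, let
$G_m$ be the graph on $V\times\{1,\dots,m\}$ in which two distinct vertices
$(u,i)$ and $(v,j)$ are adjacent if and only if $u=v$ or $\{u,v\}\in E$.

\begin{lem}
\label{lem:formula}
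If $G$ has $n$ vertices, then for all integers $1\le c\le m$,
\begin{equation}
D(G_m,c)=nm-c\,\alpha(G) \ .
\end{equation}
\end{lem}

\begin{proof}
Let $I$ be a largest independent set of $G$, and delete all vertices outside
$I\times\{1,\dots,c\}$. This leaves $\alpha(G)$ components of size $c$, so
$c\,\alpha(G)$ vertices can survive.

Conversely, delete any $c$-dismantling set and select one vertex in each
remaining component. The selected vertices are pairwise non-adjacent, so their
first coordinates are distinct and form an independent set of $G$. There are thus
at most $\alpha(G)$ components, and at most $c\,\alpha(G)$ vertices survive.
\end{proof}

\section{Proof of NP-completeness}
\label{sec:proof}

Let $C$ be a function with non-negative integer values. We call it {\it
polynomially computable} if $C(N)$ can be computed in time polynomial in $N$. The
two decision problems involved are the following.

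\smallskip
\noindent\textsc{Independent Set}: the input is a graph $G$ on $n$ vertices and
an integer $k$, and the question is whether $\alpha(G)\ge k$.

\smallskip
\noindent$C(N)$--\textsc{Dismantling}: the input is a graph $H$ on $N$ vertices
and an integer $F$, and the question is whether $D(H,C(N))\le F$.

\smallskip
\noindent The first problem is NP-complete~\cite{Karp72}. We may assume in it
that $2\le k<n$, as the other cases are decided by inspection.

\begin{thm}
\label{thm:main}
Let $C$ be polynomially computable, and suppose that there are a real $a<1$ and
an integer $N_0\ge1$ such that $1\le C(N)\le N^a$ for all $N\ge N_0$. Then
$C(N)$--\textsc{Dismantling} is NP-complete.
\end{thm}

\begin{proof}
The problem is in NP, since a set $S$ is checked by computing $C(N)$ and the
components of $H\setminus S$.

Fix an integer $b\ge1/(1-a)$. Given an instance $(G,k)$ of \textsc{Independent
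Set} on $n$ vertices, put
\begin{equation}
N=N_0\,n^b \ , \qquad m=N/n \ , \qquad c=C(N) \ .
\label{eq:parameters}
\end{equation}
As $N\ge N_0$ and $n\le N^{1/b}$, we have $1\le c\le N^{1-1/b}\le N/n=m$. The
graph $G_m$ has $N$ vertices, and Lemma~\ref{lem:formula} gives
\begin{equation}
D(G_m,C(N))\le N-ck \quad\Longleftrightarrow\quad \alpha(G)\ge k \ .
\label{eq:reduction}
\end{equation}
Since $N$ is polynomial in $n$, the map $(G,k)\mapsto(G_m,N-ck)$ is a
polynomial-time reduction.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~1 of~\cite{BDSZ16}. Indeed, a
non-decreasing $C$ is at least $1$ for large $N$ unless it vanishes identically,
a trivial case that is implicitly excluded there.

\begin{cor}
$C(N)$--\textsc{Dismantling} is NP-complete when $C$ is a positive constant, when
$C(N)=\lfloor\log_2N\rfloor$, and when $C(N)=\lfloor N^a\rfloor$ for a rational
$0\le a<1$.
\end{cor}

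\begin{rem*}
The graph $G_m$ depends on $C$ only through $a$ and $N_0$. By the proof of
Lemma~\ref{lem:formula}, a smallest $c$-dismantling set of $G_m$ leaves exactly
$\alpha(G)$ components, and one vertex from each of them yields a largest
independent set of $G$. The value of $c$ is never needed for this. Hence {\it
finding} a smallest $C(N)$-dismantling set is NP-hard, under Turing reductions,
for every $C$ that satisfies the inequalities of Theorem~\ref{thm:main}, whether
or not it is computable.
\end{rem*}

\appendix

\section{More general bounds}
\label{sec:general}

It is noted in~\cite{BDSZ16} that the problem is polynomial when $N-C(N)$ is
constant. Here we treat most of the range between that case and
Theorem~\ref{thm:main}. For large bounds we use the incidence gadget of
Marx~\cite{Marx06} and of Drange, Dregi and van 't Hof~\cite{DDH16}, padded to
the required size. Hardness for bounds proportional to $N$ is known from the
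study of balanced separators, see~\cite{FM06}.

\begin{thm}
\label{thm:general}
Let $C$ be polynomially computable, and suppose that there are a real
$\epsilon>0$ and an integer $N_0\ge1$ such that $1\le C(N)\le N-N^{\epsilon}$ for
all $N\ge N_0$. Then $C(N)$--\textsc{Dismantling} is NP-complete.
\end{thm}

\begin{proof}
Membership in NP is as before. Fix an integer $b\ge\max\{3,2/\epsilon\}$. Given
$G=(V,E)$ on $n$ vertices and $2\le k<n$, define $N$, $m$ and $c$
by~\eqref{eq:parameters}. If $c\le m$, output $(G_m,N-ck)$, for
which~\eqref{eq:reduction} holds by Lemma~\ref{lem:formula}. Otherwise
\begin{equation}
n^2\le m<c\le N-N^{\epsilon}\le N-n^2 \ .
\label{eq:large}
\end{equation}
Let $P$ be the set of pairs of distinct non-adjacent vertices of $G$, and let
$r=k+\binom{k}{2}$. Both $r$ and $n+|P|$ are at most $n^2$, so~\eqref{eq:large}
gives $c+r-|P|>n$ and $c+r\le N$. We can therefore build a graph $H$ on $N$
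vertices from
\begin{itemize}
\item a clique $K$ on $c+r-|P|$ vertices, $n$ of which are identified with $V$;
\item for each $\{u,v\}\in P$, a new vertex $x_{uv}$ adjacent to $u$ and $v$ only;
\item $N-c-r$ isolated vertices.
\end{itemize}
We output $(H,k)$, which takes polynomial time.

Let $S$ be a set of at most $k$ vertices of $H$. The clique $K\setminus S$ is not
empty. Call $A$ the component of $H\setminus S$ that contains it; all other
components are single vertices. Thus $S$ is $c$-dismantling if and only if at
least $r$ of the $c+r$ vertices of the first two kinds lie outside $A$. Such a
vertex lies outside $A$ exactly when it belongs to $S$, or is an $x_{uv}$ with
$u,v\in S$. These two possibilities account for at most $k$ and at most
$\binom{k}{2}$ vertices respectively. To reach $r$, the set $S\cap V$ must
contain $\binom{k}{2}$ pairs of $P$. As $k\ge2$ and $|S|\le k$, this makes $S$ an
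independent set of $G$ of size $k$. Conversely, such a set leaves exactly $r$ of
these vertices outside $A$. Hence $D(H,c)\le k$ if and only if $\alpha(G)\ge k$.
\end{proof}

\begin{rem*}
Any $N-C(N)$ vertices form a $C(N)$-dismantling set, so it is enough to search
among the sets of at most that size. If $0\le N-C(N)\le N^{o(1)}$, this takes
time $2^{N^{o(1)}}$. The problem is then not NP-complete, unless every problem in
NP can be solved in time $2^{L^{o(1)}}$ on inputs of length $L$.
\end{rem*}

\end{document}
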